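\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{\bf Direct effects when the temporal roles of surrogates are unknown: dimension-free label complexity and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A surrogate for a costly outcome may precede the outcome or follow it. The direct effect of a covariate is obtained by adjusting for surrogates of the first kind only, and a wrong assignment is known to cause bias. We show that the assignment need not be known. In semi-supervised linear regression with independent sub-Gaussian errors and a non-Gaussian outcome error, the direct effect can be estimated to any fixed accuracy from a number of labels that does not depend on the number $d$ of surrogates, together with $O(d)$ unlabeled observations. No sparsity or faithfulness is assumed, and the dependence within each group of surrogates is unrestricted. We also determine what ignorance of the roles costs, given $n$ labels and a sufficient, polynomially large unlabeled sample. With known roles the error is of order $n^{-1/2}$ for every $d$. With unknown roles this rate is attainable when $d=O(n)$ and unattainable when $d\gg n\log n$. Under a simple-zero condition on the outcome error, the minimax rate is $n^{-1/2}+\min(1,\sqrt d/n)$ up to a factor $\sqrt{\log n}$, and an explicit moment estimator attains it.
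\end{abstract}

\section{Introduction}

Outcomes that require chart review or long follow-up are usually available for few subjects, while related measurements are stored for almost everyone. Such surrogates can sharpen inference about the outcome \citep{hou,athey,kallus}. \citet{chen} separate them into pre-outcome and post-outcome surrogates and ask whether this distinction must be known. For a fixed number of jointly Gaussian variables, they find that it is irrelevant for the prediction parameter. For the direct effect of a covariate, they show that misclassification generally leaves a bias, and they advise taking the temporal structure into account.

That advice is hardest to follow in the situation that motivates surrogates. A health record may contain thousands of codes and measurements, and the onset of a disease may have no reliable date. With $d$ surrogates there are $2^d$ possible assignments, and $d$ may far exceed the number of labels. Two lines of work bear on this problem.

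\emph{Non-Gaussian causal discovery.} Non-Gaussian errors identify linear structural models \citep{shimizu}, and this remains possible under weaker forms of independence \citep{mesters}. \citet{dai} recover the edges into a single target when all errors are independent and non-Gaussian. \citet{sb} detect ancestors by regressing a nonlinear function of the target on all variables, although ancestors may be missed when their errors are Gaussian. The high-dimensional theory of \citet{wd} restricts the in-degree of the graph. These methods observe every variable on every subject and proceed by learning part of the graph. Weak edges are a known obstacle to uniform guarantees for effects estimated in this way \citep{robins,zhao}.

\emph{Unlabeled data.} \citet{scholkopf} and \citet{vk} argue that unlabeled data are informative about an outcome through its effects and not through its causes. Their methods take the division into causes and effects as given. In dense regression with known design covariance, quadratic functionals are estimable at the rate $n^{-1/2}+\sqrt d/n$ \citep{kv,vg}, so some questions need fewer labels than variables.

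We study the direct effect in the model of \citet{chen} when nothing is known about the roles. Our main result is that a number of labels independent of $d$ suffices for any fixed accuracy (Theorem~\ref{thm:free}). This holds although the outcome may depend on all the surrogates through dense coefficients, so that neither the regression function nor the roles can be learned. The reason is that the unlabeled distribution leaves only a bounded number of relevant candidates for the way the outcome error enters the surrogates, and each candidate can be checked on a few linear combinations of the labeled data. We then give upper and lower bounds that locate the price of unknown roles (Theorems~\ref{thm:upper} and~\ref{thm:lower}). To our knowledge these are the first such results for a direct effect.

Several tools are borrowed. Our identification formula belongs to the tradition of cumulant ratios and repeated measurements \citep{geary,kotlarski,kivva}. Studying convolution factors through zeros of generating functions is classical \citep{linnik}. The sample splitting in Algorithm~\ref{alg:tilt} follows the work on quadratic functionals cited above. The lower bound exploits the slow stability of Cram\'er's decomposition theorem \citep{bcg}, using the smoothing of lattice Gaussians as in \citet{mr}.

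\section{Semi-supervised linear regression with surrogates of unknown roles}

Let $Y$ be the outcome, $X$ a scalar covariate and $S\in\mathbb R^d$ the surrogates, all centered. Further baseline covariates can be listed among the surrogates. Write $W=(X,S^\top)^\top$. We observe $n$ independent copies of $(W,Y)$ and $m$ further independent copies of $W$, and put $N=n+m$. The coordinates of $S$ split into a pre-outcome group $S_1$ and a post-outcome group $S_2$, either possibly empty, with
\begin{equation}\label{eq:model}
Y=\beta_1X+\beta_2^\top S_1+\eps,\qquad
S_2=\gamma_1X+\gamma_2^\top S_1+\gamma_3Y+\eps_3 .
\end{equation}
The split is unknown. The target is the direct effect $\beta_1$.

\begin{assumption}[Independent errors]\label{ass:ind}
The three blocks $(X,S_1)$, $\eps$ and $\eps_3$ are mutually independent, and $(W,Y)$ has a finite nonsingular covariance matrix.
\end{assumption}

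The Gaussian model of \citet{chen} satisfies this assumption. The laws of $(X,S_1)$ and $\eps_3$ are otherwise arbitrary, so either group may contain hidden confounding or nonlinear dependence.

We write $a\cdot b=\sum_ja_jb_j$, also for complex vectors, and $|a|$ for the Euclidean norm. Let $\beta$ and $\gamma$ be the vectors $(\beta_1,\beta_2)$ and $\gamma_3$, padded with zeros to the length of $W$. With $\sigma^2=E\eps^2$, we have $Y=\beta\cdot W+\eps$ and $E(W\eps)=\sigma^2\gamma$. The following quantities do not involve the split:
\[
\Sigma=E(WW^\top),\quad g=\Sigma^{-1}E(WY),\quad R=Y-g\cdot W,\quad \omega=ER^2,\quad \widetilde X=(\Sigma^{-1}W)_1 .
\]
Put $v=\gamma_3\eps+\eps_3$ and $\kappa=\sigma^2\gamma^\top\Sigma^{-1}\gamma$. The least-squares projection of $\eps$ on $W$ is a linear function $c_v\cdot v$ of $v$, with variance $\kappa\sigma^2$. It follows that
\begin{equation}\label{eq:basic}
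g=\beta+\sigma^2\Sigma^{-1}\gamma,\quad R=(1-\kappa)\eps-c_v\cdot\eps_3,\quad \omega=\sigma^2(1-\kappa),\quad \beta_1=E(\widetilde XY)-E(\widetilde X\eps).
\end{equation}
Thus $E(\widetilde X\eps)$ is the bias incurred by adjusting for every surrogate.

\begin{assumption}[Regularity]\label{ass:reg}
For constants $K\ge2$ and $\rho\in(0,1)$:

(a) every nonzero linear function $f$ of $(W,Y)$ satisfies $E\exp\{f^2/(K^2Ef^2)\}\le2$;

(b) $EY^2\le1/\rho$, $E\widetilde X^2\le1/\rho$ and $\omega\ge\rho$;

(c) the Kolmogorov distance between the law of $\eps/\sigma$ and $\cN(0,1)$ is at least $\rho$.
\end{assumption}

Condition (b) fixes the scale and says that neither $X$ nor $Y$ is an almost exact linear function of the other observed variables. It gives $\rho\le\sigma^2\le1/\rho$, $1-\kappa\ge\rho^2$ and $|\beta_1|\le1/\rho$. Let $\cP_d$ be the class of laws satisfying both assumptions for some split.

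Write $M_f(s)=Ee^{sf}$ for $s\in\mathbb C$. Under Assumption~\ref{ass:reg}, $M_\eps$ has a complex zero (Lemma~\ref{lem:compact}). Let $\cP_d^\circ\subset\cP_d$ be the subclass in which some zero $\zeta$ is simple, in the sense that $|\zeta|\le1/\rho$ and $|M_\eps'(\zeta)|\ge\rho$. Two-point and uniform errors, with or without added Gaussian noise, have simple zeros. Constants $c$ and $C$ depend only on $K$ and $\rho$, and $C_\delta$ may also depend on $\delta$.

\section{Role-free estimation algorithms}

\subsection{The tilted residual estimator}

For real $t$ with $M_Y(it)\ne0$, let $\cov_t$ denote the bilinear covariance computed under the complex weight $e^{itY}/M_Y(it)$. For a linear function $f$ of $(W,Y)$, define
\[
D_t(f)=\cov_t(R,f)-E(Rf).
\]

\begin{proposition}[Identification]\label{prop:id}
Under Assumption~\ref{ass:ind}, with $\psi(t)=\cov_t(\eps,\eps)$,
\begin{equation}\label{eq:tilt}
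D_t(f)=(1-\kappa)\{\psi(t)-\sigma^2\}\,E(f\eps)/\sigma^2 .
\end{equation}
The function $D_t(Y)$ vanishes on a neighborhood of zero if and only if $\eps$ is Gaussian. Whenever $D_t(Y)\ne0$,
\begin{equation}\label{eq:id}
\beta_1=E(\widetilde XY)-\frac{\omega}{1-\kappa}\,\frac{D_t(\widetilde X)}{D_t(Y)},\qquad 1-\kappa=\frac{D_t(R)}{D_t(Y)} .
\end{equation}
\end{proposition}

So $\beta_1$ is a function of the observed law whenever $\eps$ is non-Gaussian. This condition cannot be dropped, because for a jointly Gaussian law every split satisfies Assumption~\ref{ass:ind}.

\begin{remark}[Skewed errors]
If third moments exist, differentiating \eqref{eq:tilt} at zero gives $E(YRf)=(1-\kappa)E(\eps^3)E(f\eps)/\sigma^2$. When $E\eps^3\ne0$, the population regression of the product $YR$ on $(W,Y)$ therefore has a coefficient vector proportional to $(-\beta,1)$. Two least-squares fits recover all the direct effects.
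\end{remark}

There is a second route to $\kappa$. By \eqref{eq:basic} and independence, $E(Re^{sY})/M_Y(s)=(1-\kappa)M_\eps'(s)/M_\eps(s)$. Hence, for a circle $\Gamma$ on which $M_Y$ does not vanish,
\begin{equation}\label{eq:contour}
J(\Gamma):=\frac1{2\pi i}\oint_\Gamma\frac{E(Re^{sY})}{M_Y(s)}\,ds=(1-\kappa)\times\#\{\text{zeros of $M_\eps$ inside $\Gamma$}\},
\end{equation}
where zeros are counted with multiplicity. This expression is linear in $R$, which matters when $d>n$. The algorithm below uses a finite set $\mathcal T$, a finite family $\mathcal C$ of circles and a threshold $c_0$. They are supplied by Lemma~\ref{lem:compact} and depend only on $K$ and $\rho$.

\begin{algo}\label{alg:tilt}
Tilted residual estimator.

\textit{Step} 1. Let $\widehat\Sigma$ be the second-moment matrix of the unlabeled sample, and put $\widehat X=(\widehat\Sigma^{-1}W)_1$. Take three disjoint labeled folds of size $\lfloor n/3\rfloor$. For $a=1,2$, let $\widehat g_a$ be $\widehat\Sigma^{-1}$ times the average of $WY$ on fold $a$, and put $R_a=Y-\widehat g_a\cdot W$.

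\textit{Step} 2. Estimate each moment $E(f_1f_2e^{sY})$, with $f_1,f_2\in\{1,Y,\widetilde X,R\}$, by its average on fold 3. In doing so, replace $\widetilde X$ by $\widehat X$, the first factor $R$ by $R_1$, and a second factor $R$ by $R_2$. This yields estimates of $E(\widetilde XY)$, $\omega=E(RY)$, $M_Y$, $D_t$ and $J$.

\textit{Step} 3. Choose $t\in\mathcal T$ to maximize $|\widehat D_t(Y)|$.

\textit{Step} 4. Estimate $1-\kappa$ in one of two ways. Version A uses $\widehat D_t(R)/\widehat D_t(Y)$. Version B uses the smallest value of $\operatorname{Re}\widehat J(\Gamma)$ exceeding $\rho^2/2$, among circles $\Gamma\in\mathcal C$ on which $|\widehat M_Y|\ge c_0$.

\textit{Output:} the real part of the plug-in value of $\beta_1$ in \eqref{eq:id}, truncated to $[-1/\rho,1/\rho]$, or zero if a step is undefined.
\end{algo}

\subsection{The projection estimator}

Algorithm~\ref{alg:tilt} needs $n\gg\sqrt d$, because it must estimate quadratic functions of $g$. Our second estimator avoids them. Fix a reference law $P_0\in\cP_d$, let $\Sigma_0$ be its covariance of $W$, and put $\mathbb B=\{z:z^\top\Sigma_0z\le1\}$. For laws $P,P'$ and a subspace $L\subset\mathbb R^{d+1}$, define
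\begin{align*}
\Delta(P_0,P)&=\sup_{z\in\mathbb B}\big\{|(P-P_0)e^{iz\cdot W}|+|(P-P_0)(z\cdot W)^2|\big\},\\
\Delta_L(P,P')&=\sup_{|s|\le1,\ z\in L\cap\mathbb B}|(P-P')e^{isY+iz\cdot W}| ,
\end{align*}
where $Pf$ denotes expectation and $s$ is real. The first distance involves only unlabeled data. The second involves only $Y$ and $\dim L$ linear combinations of $W$.

\begin{proposition}[A bounded number of projections suffices]\label{prop:proj}
For each $\delta>0$ there is an integer $k=k(\delta,K,\rho)$ with the following property. For every $d$ and $P_0\in\cP_d$ there is a subspace $L(P_0)$ of dimension at most $k$ such that $P,P'\in\cP_d$ and
\[
\max\{\Delta(P_0,P),\ \Delta(P_0,P'),\ \Delta_{L(P_0)}(P,P')\}\le1/k
\]
imply $|\beta_1(P)-\beta_1(P')|\le\delta$.
\end{proposition}

\begin{algo}\label{alg:proj}
Projection estimator.

\textit{Input:} the integer $k$, the unlabeled and labeled empirical laws $Q_m$ and $P_n$, and a sequence that is dense in $\cP_d$ for weak convergence together with convergence of second moments.

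\textit{Step} 1. Let $P_0$ be the first member of the sequence with $\Delta(P_0,Q_m)\le1/(4k)$, and put $L=L(P_0)$.

\textit{Step} 2. Let $\widehat P$ be the first member with $\Delta(P_0,\widehat P)\le1/k$ and $\Delta_L(\widehat P,P_n)\le1/(2k)$.

\textit{Output:} $\beta_1(\widehat P)$, or zero if a step has no solution.
\end{algo}

\section{Theory}

\subsection{Dimension-free label complexity}

\begin{theorem}\label{thm:free}
For each $\delta>0$ there is a constant $C_\delta$, not depending on $d$, such that the output $\widehat\beta_1$ of Algorithm~\ref{alg:proj} satisfies
\[
\sup_{P\in\cP_d}P\big(|\widehat\beta_1-\beta_1|>\delta\big)\le\delta
\qquad\text{whenever } n\ge C_\delta\ \text{ and }\ m\ge C_\delta\,d .
\]
\end{theorem}

In particular, uniformly consistent estimation is possible whenever $n\to\infty$ and $m/d\to\infty$, however quickly $d$ grows relative to $n$.

\begin{remark}[Why few labels are enough]
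Take $\Sigma=I$ and write $\widetilde X=x\cdot W$. Since $\gamma\eps$ is an independent summand of $W$, the function $z\mapsto Ee^{z\cdot W}$ vanishes on a complex hyperplane with normal $u=\gamma/|\gamma|$. Non-Gaussian factors of $(X,S_1)$ and $\eps_3$ produce other such hyperplanes, and their total number may grow with $d$. Only those with $u$ appreciably correlated with $x$ can bias the direct effect, and Jensen's formula bounds their number independently of $d$.

At a point $z$ of such a hyperplane where the zero is simple, $e^{z\cdot W}$ acts as an instrument built from unlabeled data. The ratio $E(Ye^{z\cdot W})/E(u\cdot W\,e^{z\cdot W})$ equals $g\cdot u$ for a factor of $(X,S_1)$, zero for a factor of $\eps_3$, and $1/|\gamma|$ for the outcome error. The last value always differs from the first two. The proof extends this test to multiple zeros.
\end{remark}

\subsection{Upper and lower bounds}

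\begin{theorem}\label{thm:upper}
Let $m\ge n+d\sqrt n$ and $\delta>0$. Each of the following bounds holds with probability at least $1-\delta$, uniformly over the stated class.

(i) If the roles are known, an estimator has error at most $C_\delta n^{-1/2}$ over $\cP_d$.

(ii) Version A of Algorithm~\ref{alg:tilt} has error at most $C_\delta\,n^{-1/2}(1+d/n)$ over $\cP_d$.

(iii) Version B of Algorithm~\ref{alg:tilt} has error at most $C_\delta(n^{-1/2}+\sqrt d/n)$ over $\cP_d^\circ$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $K_0,\rho_0,c>0$ such that the following hold for $K\ge K_0$, $\rho\le\rho_0$ and $n\ge2$.

(i) For all $m$ and $d$, and every estimator,
\[
\sup_{P\in\cP_d^\circ}P\left[|\widehat\beta_1-\beta_1|\ge c\left\{\frac1{\sqrt n}+\frac{\min(1,\sqrt d/n)}{\sqrt{\log N}}\right\}\right]\ge\frac14 .
\]

(ii) If $N\le c\sqrt d$, every estimator has error at least $c$ with probability at least $1/4$ for some $P\in\cP_d^\circ$, even when the roles are known.
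\end{theorem}

\begin{remark}[The price of unknown roles]
Suppose that $m\ge n+d\sqrt n$ and that $N$ is at most a fixed power of $n$. Known roles then give the rate $n^{-1/2}$ for every $d$. With unknown roles, that rate is attainable over $\cP_d$ if $d=O(n)$ and unattainable if $d/(n\log n)\to\infty$. Over $\cP_d^\circ$, the minimax rate is $n^{-1/2}+\min(1,\sqrt d/n)$ up to a factor $\sqrt{\log n}$. For $d\ge n^2$, estimation is still consistent by Theorem~\ref{thm:free}, but no estimator converges faster than $(\log n)^{-1/2}$.

Theorem~\ref{thm:lower} also limits possible improvements of Theorem~\ref{thm:free}. Part (ii) shows that the unlabeled sample is essential. Taking $d=n^2$ in part (i) shows that $C_\delta\ge\exp(c/\delta^2)$ for small $\delta$.
\end{remark}

\section{Discussion}

Knowledge of the temporal roles is needed for the direct effect in the jointly Gaussian model. Once the outcome error is non-Gaussian, the data can replace it. Unlabeled observations then absorb the whole dependence on dimension as far as consistency is concerned, and the value of the roles lies in the rate when surrogates outnumber labels.

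Several questions remain open. The proof of Theorem~\ref{thm:free} uses compactness and gives no explicit value of $C_\delta$, and Algorithm~\ref{alg:proj}, unlike Algorithm~\ref{alg:tilt}, is not computationally practical. A factor $\sqrt{\log N}$ separates our bounds. For $d\gg n$ the matching upper bound requires a simple zero, and we do not know whether this is necessary. Finally, the independence of $\eps$ and $(X,S_1)$ excludes heteroscedastic outcomes, including the usual models for binary ones.

\appendix
\renewcommand\thesection{S\arabic{section}}
\renewcommand\thelemma{S\arabic{lemma}}
\section*{Supplementary material}

\section{Auxiliary lemmas}

Assumption~\ref{ass:reg}(a) and the inequality $y\le y^2/a^2+a^2/4$ give, for every complex linear function $f$ of $(W,Y)$,
\begin{equation}\label{eq:growth}
|Ee^f|\le2\exp(K^2E|f|^2/4).
\end{equation}
We also use the bound $E\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|\le C(\sqrt{d/m}+d/m)$ for the operator norm \citep[Theorem 4.7.1]{vershynin}.

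\begin{lemma}\label{lem:compact}
There are constants $r_0,c_0>0$, a finite set $\mathcal T\subset(0,\sqrt\rho\,]$ and a finite family $\mathcal C$ of circles, depending only on $K$ and $\rho$, such that for every $P\in\cP_d$:

(a) $M_\eps$ has a zero of modulus at most $r_0$;

(b) $|M_Y(it)|\ge1/2$ on $\mathcal T$, and $\max_{t\in\mathcal T}|\psi(t)-\sigma^2|\ge c_0$;

(c) if $P\in\cP_d^\circ$, some $\Gamma\in\mathcal C$ encloses exactly one zero of $M_\eps$, counted with multiplicity, and $|M_Y|\ge2c_0$ on $\Gamma$.
\end{lemma}

\begin{proof}
The possible pairs (law of $\eps$, law of $Y$), over all $d$, have a weakly compact closure. On this closure the generating functions vary continuously in the topology of locally uniform convergence, by \eqref{eq:growth}. No limit law of $\eps$ is Gaussian, since weak convergence to a continuous distribution function is uniform.

Fix a point of the closure. If $M_\eps$ had no zero, Hadamard's theorem and \eqref{eq:growth} would make it the exponential of a quadratic, and $\eps$ would be Gaussian. For $t\le\sqrt\rho$, both $|M_Y(it)|$ and $|M_\eps(it)|$ are at least $1-t^2/(2\rho)\ge1/2$. By Proposition~\ref{prop:id}, $\psi(t)\ne\sigma^2$ for some such $t$. At a limit of laws from the classes $\cP_d^\circ$, $M_\eps$ has a simple zero, and a small circle around it encloses no other zero of $M_\eps$ and meets no zero of $M_Y$. Each of these properties persists, with a margin, in a neighborhood of the point; for the zeros this is Rouch\'e's theorem. Finite subcovers give the result.
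\end{proof}

\begin{lemma}\label{lem:moments}
Let $m\ge n+d\sqrt n$, and fix $r,\delta>0$. For $n$ large enough, with probability at least $1-\delta$, the estimates in Step 2 of Algorithm~\ref{alg:tilt} have the following errors, uniformly in $|s|\le r$:
\[
O(n^{-1/2}),\qquad O(n^{-1/2}+\sqrt d/n),\qquad O\{n^{-1/2}(1+d/n)\},
\]
according as none, one or both of $f_1,f_2$ equal $R$. All constants depend only on $r,\delta,K,\rho$.
\end{lemma}

\begin{proof}
Change coordinates so that $\Sigma=I$. Then $\widetilde X=x\cdot W$ with $|x|,|g|\le\rho^{-1/2}$. With $A=\widehat\Sigma^{-1}$, we have $\widehat X=(Ax)\cdot W$ and $\widehat g_a=A(g+\eta_a)$. Here $\eta_1,\eta_2,A$ are independent, $E\eta_a=0$ and $E\eta_a\eta_a^\top\preceq(C/n)I$.

All expectations below are restricted to the event $\|\widehat\Sigma-I\|\le C_\delta\sqrt{d/m}$, which has probability at least $1-\delta/2$. For large $n$, on this event $\|A\|\le2$ and $\|A-I\|^2=O(d/m)=O(n^{-1/2})$. Since
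\[
A-I=-(\widehat\Sigma-I)+(\widehat\Sigma-I)A(\widehat\Sigma-I),
\]
any fixed bounded vectors $a,b$ satisfy $E|a\cdot(A-I)b|^2=O(1/m+d^2/m^2)=O(1/n)$.

Fix $|s|\le r+1$. Given $(A,\eta_1,\eta_2)$, the bias of an estimate is a sum of boundedly many terms $a\cdot y$ and $y^\top By'$. The vectors $a$ and matrices $B$ are deterministic with bounded norm, by H\"older's inequality. The vectors $y,y'$ belong to $\{(A-I)x,(A-I)g,A\eta_1,A\eta_2\}$, and no $\eta_a$ appears twice in one term. Terms containing at most one $\eta_a$ have second moment $O(1/n)$. The term $\eta_1^\top ABA\eta_2$ occurs only if $f_1=f_2=R$, and has second moment $O(d/n^2)$.

The conditional variance is at most $Cn^{-1}\prod_a(1+|\widehat g_a|^2)$, with one factor for each occurrence of $R$. Since $E|\eta_a|^2\le Cd/n$, the stated orders hold in mean square for each $s$. The error is an entire function of $s$, so its supremum over $|s|\le r$ is bounded by a constant times its average modulus on $|s|=r+1$. Markov's inequality completes the proof.
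\end{proof}

\begin{lemma}\label{lem:hide}
Let $B$ be a symmetric random sign. For $0<t\le1$ there is an independent symmetric variable $U$ such that $\xi=tB+U$ has a density whose ratio to the standard normal density is $1+O(e^{-1/t^2})$, uniformly on $\mathbb R$.
\end{lemma}

\begin{proof}
Let $j$ be a random integer with masses proportional to $q^{j(j+1)}$, where $q=e^{-4t^2}$. Jacobi's triple product identity reads
\[
\sum_{j\in\mathbb Z}q^{j(j+1)}z^j=(1+z^{-1})\prod_{l\ge1}(1-q^{2l})(1+q^{2l}z)(1+q^{2l}z^{-1}).
\]
Hence $t(2j+1)$ has the law of $tB+2tj'$ for an independent symmetric integer variable $j'$. Let $U$ be $2tj'$ plus an independent $\cN(0,1/2)$ variable. The density of $\xi$ at $y$ is proportional to
\[
\sum_{a\in t(2\mathbb Z+1)}e^{-a^2-(y-a)^2}=e^{-y^2/2}\sum_{a\in t(2\mathbb Z+1)}e^{-2(a-y/2)^2}.
\]
By Poisson summation, the last sum is a constant times $1+O\{e^{-\pi^2/(8t^2)}\}$, uniformly in $y$.
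\end{proof}

\begin{lemma}\label{lem:chi}
Let $Q_\Theta$ be the jointly Gaussian law of $\Lambda\sim\cN(0,I_2)$ and $T\sim\cN(0,I_q)$ with $E(T\Lambda^\top)=\Theta$. Let $\Theta,\Theta'$ be independent draws from a prior with $\|\Theta\|\le1/2$. Suppose each entry $Z$ of $\Theta^\top\Theta'$ satisfies $Ee^{\lambda Z}\le e^{\lambda^2s^2}$ for $|\lambda|\le32n$. If $ns$ is below a small absolute constant, then the total variation distance between $EQ_\Theta^{n}$ and $Q_0^n$ is at most $0.1$.
\end{lemma}

\begin{proof}
A Gaussian integral gives $\int dQ_\Theta\,dQ_{\Theta'}/dQ_0=\det(I_2-\Theta^\top\Theta')^{-1}\le\exp(4\|\Theta^\top\Theta'\|)$. Bound the norm by the sum of the four absolute entries and apply H\"older's inequality. The $\chi^2$ divergence is then at most
\[
\max_ZEe^{16n|Z|}-1\le\max_Z16n\,(EZ^2)^{1/2}(Ee^{32n|Z|})^{1/2}=O(ns).\qedhere
\]
\end{proof}

\section{Proofs of the main theorems}

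\begin{proof}[Proof of Proposition~\ref{prop:id}]
The weight $e^{itY}=e^{it\beta\cdot W}e^{it\eps}$ factorizes over the independent blocks and does not involve $\eps_3$. So different blocks have zero $\cov_t$, and the covariance of $\eps_3$ is unchanged. Write $f=f_1+\ell\eps+f_3$, where $f_1$ is linear in $(X,S_1)$, $f_3$ is linear in $\eps_3$, and $\ell=E(f\eps)/\sigma^2$. By \eqref{eq:basic},
\[
\cov_t(R,f)=(1-\kappa)\ell\psi(t)-E\{(c_v\cdot\eps_3)f_3\}.
\]
Subtracting the value at $t=0$ gives \eqref{eq:tilt}. For $f=Y$ and $f=R$ we have $\ell=1$ and $\ell=1-\kappa$, and $\kappa<1$ by nonsingularity. Now \eqref{eq:id} follows from \eqref{eq:basic}.

Finally, $\psi(t)=-\partial_t^2\log Ee^{it\eps}$ near zero. It is constant there exactly when the characteristic function of $\eps$ agrees with a Gaussian one near zero. In that case $\eps$ has the Gaussian moments and is therefore Gaussian.
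\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Suppose the claim fails for some $\delta$. Then for each $k$ there are $d_k$ and $P_{0,k}$ for which no subspace of dimension at most $k$ has the stated property. For each $k$, replace $W$ by $\Sigma_0^{-1/2}W$ and transform $\beta,\gamma,g$ accordingly. Then $\beta_1=x\cdot\beta$, where $x$ depends only on $P_{0,k}$ and $|x|\le\rho^{-1/2}$.

All limits are taken along a fixed nonprincipal ultrafilter. Let $\cH$ be the space of bounded sequences $z=(z_k)$ with $z_k\in\mathbb R^{d_k+1}$, with inner product $\lim z_k\cdot z_k'$, modulo null vectors. Let $\cH_{\mathbb C}$ be its complexification. If $F_k$ are entire functions with $|F_k(z)|\le2e^{C|z|^2}$, Cauchy's estimates show that $F(z)=\lim F_k(z_k)$ is well defined on $\cH_{\mathbb C}$. It obeys the same bound and is holomorphic on every finite-dimensional subspace. By \eqref{eq:growth} this applies to all generating functions below. In particular, define
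\[
M(z)=\lim P_{0,k}\,e^{z_k\cdot W},\qquad M(0)=1 .
\]

\noindent\textbf{Step 1. There are finitely many relevant hyperplanes.}
Put $\delta_1=\rho^{3/2}\delta/3$. Call $h=\{z\in\cH_{\mathbb C}:u\cdot z=a\}$ a \emph{root} if $M$ vanishes on $h$, $u\in\cH$ is a real unit vector with $|x\cdot u|\ge\delta_1$, and $|a|\le r_0/\delta_1$. Necessarily $a\ne0$.

Take $l$ distinct roots. The vectors $u_j/a_j$ are distinct, so there is $y\in\cH$ with $|y-x|\le\delta_1/2$ for which the numbers $u_j\cdot y/a_j$ are distinct. The entire function $\lambda\mapsto M(\lambda y)$ then has the $l$ distinct zeros $a_j/(u_j\cdot y)$, all of modulus at most $2r_0/\delta_1^2$. It equals one at the origin and satisfies a fixed growth bound, so Jensen's formula bounds $l$.

\medskip\noindent\textbf{Step 2. Choice of the subspace.}
For a root $h$ and a limit function $F$ with $F(0)=1$, let $\ord_hF$ be the minimum over $z\in h$ of the order of vanishing of $t\mapsto F(z+tu)$ at $t=0$. It is finite, as the choice $z=au$ shows. For each root, pick $z_h\in h$ at which $\ord_hM$ is attained.

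Let $L$ be spanned by $x$ and by the vectors $u$, $\operatorname{Re}z_h$, $\operatorname{Im}z_h$ for all roots. Representatives of these finitely many vectors span subspaces $L_k\subset\mathbb R^{d_k+1}$ of bounded dimension. For all large $k$, our supposition gives $P_k,P_k'\in\cP_{d_k}$ whose three distances, computed with $L_k$, are at most $1/k$, but with
\begin{equation}\label{eq:bad}
|\beta_1(P_k)-\beta_1(P_k')|>\delta .
\end{equation}

\noindent\textbf{Step 3. The limiting factorization.}
Consider $P_k$. Every coefficient vector splits as $z=\Pi_1z+\Pi_2z$, where $\Pi_1z\cdot W$ is linear in $(X,S_1)$ and $\Pi_2z\cdot W$ is linear in $v$. The two parts are uncorrelated, and $\|\Sigma-I\|\le1/k$. In the limit we therefore obtain an orthogonal decomposition $\cH=\cH_1\oplus\cH_2$. Keeping the same symbols for limits, we have
\[
\beta\in\cH_1,\qquad\gamma\in\cH_2,\qquad g=\beta+\sigma^2\gamma,\qquad\kappa=\sigma^2|\gamma|^2\le1-\rho^2 .
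\]
Here $\gamma\in\cH_2$ because $\sigma^2\gamma\cdot z=E(\eps\,z\cdot W)$ vanishes when $z\cdot W$ is linear in $(X,S_1)$. Moreover,
\[
sY+z\cdot W=(\Pi_1z+s\beta)\cdot W+(s+\gamma\cdot z)\eps+\{\Pi_2z\cdot W-(\gamma\cdot z)\eps\}.
\]
The last term is linear in $\eps_3$, so the three terms are independent. Consequently
\begin{equation}\label{eq:factor}
\Phi(s,z):=\lim P_k\,e^{sY+z_k\cdot W}=F_1(z+s\beta)\,M_\eps(s+\gamma\cdot z)\,F_3(z),
\end{equation}
where $F_1(0)=F_3(0)=1$ and $F_1$ is invariant under complex translations along $\cH_2$. By Lemma~\ref{lem:compact}(a), the limit $M_\eps$ has a zero $\zeta$ with $|\zeta|\le r_0$. Put $F_2(z)=M_\eps(\gamma\cdot z)$. The same construction for $P_k'$ gives primed objects.

The distance bounds give equalities at small purely imaginary arguments. By the identity theorem,
\[
F_1F_2F_3=F_1'F_2'F_3'=M\ \text{ on }\cH_{\mathbb C},\qquad\Phi=\Phi'\ \text{ on }\mathbb C\times L_{\mathbb C}.
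\]
Since $g\cdot z=\partial_s\partial_t\Phi(s,tz)|_{s=t=0}$, it follows that $g\cdot z=g'\cdot z$ for $z\in L$.

\medskip\noindent\textbf{Step 4. The labels reveal whether a root belongs to the outcome error.}
Fix a root $h$ and let $q_j=\ord_hF_j$. The three derivatives $\partial_u^{q_j}F_j$ are each nonzero somewhere on $h$. On an affine subspace of $h$ through three such points, their product is a nonzero holomorphic function. So the three minima are attained simultaneously, and $\ord_hM=q_1+q_2+q_3$. By the choice of $z_h$, each $F_j$ has order exactly $q_j$ at $z_h$. On any finite-dimensional subspace containing $z_h$ and $u$ we can therefore write
\[
F_j(z)=(u\cdot z-a)^{q_j}\widetilde F_j(z),\qquad\widetilde F_j\text{ holomorphic},\quad\widetilde F_j(z_h)\ne0 .
\]
If $\gamma\ne0$, then $M_\eps(s+\gamma\cdot z)=F_2(z+s\gamma/|\gamma|^2)$. Substitution in \eqref{eq:factor} shows that the lowest-order homogeneous part of $\Phi(s,z_h+tu)$ at $(s,t)=(0,0)$ is a nonzero multiple of
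\begin{equation}\label{eq:lines}
(t+s\,\beta\cdot u)^{q_1}\ \big(t+s\,\gamma\cdot u/|\gamma|^2\big)^{q_2}\ t^{q_3}.
\end{equation}
If $\gamma=0$, then $q_2=0$ and the middle factor is absent.

Suppose $q_1>0$, so that $F_1$ vanishes on $h$. If some $w\in\cH_2$ had $u\cdot w\ne0$, we would get $1=F_1(0)=F_1\{aw/(u\cdot w)\}=0$. Hence $u\in\cH_1$ and $\beta\cdot u=g\cdot u$.

Suppose $q_2>0$. The same argument, applied to the invariance of $F_2$ along $\gamma^\perp$, gives $u=\pm\gamma/|\gamma|$. Then
\begin{equation}\label{eq:own}
\sigma^2\gamma=(g\cdot u)\,u,\qquad\frac{\gamma\cdot u}{|\gamma|^2}=\frac1{\gamma\cdot u},\qquad g\cdot u=\frac{\kappa}{\gamma\cdot u}.
\end{equation}
Because $\kappa<1$, the coefficient of $s$ in the middle factor of \eqref{eq:lines} is neither $0$ nor $g\cdot u$.

We conclude that $q_2>0$ if and only if \eqref{eq:lines} has a linear factor proportional to neither $t$ nor $t+s\,g\cdot u$. This criterion depends only on the restriction of $\Phi$ to $\mathbb C\times L_{\mathbb C}$. Thus $q_2>0$ if and only if $q_2'>0$.

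\medskip\noindent\textbf{Step 5. Conclusion.}
If some root has $q_2>0$, then \eqref{eq:own} gives $\sigma^2\gamma=(g\cdot u)u=(g'\cdot u)u=\sigma'^2\gamma'$.

Otherwise we claim that $\sigma^2|x\cdot\gamma|\le\delta/3$. If not, $|x\cdot\gamma|>\rho\delta/3$. Since $|x|,|\gamma|\le\rho^{-1/2}$, this gives $|\gamma|\ge\delta_1$ and $|x\cdot\gamma|/|\gamma|\ge\delta_1$. Then $\{z:\gamma\cdot z=\zeta\}$ is a root with $q_2>0$, a contradiction. The same bound holds for the primed objects.

In both cases, $x\cdot\beta=x\cdot g-\sigma^2x\cdot\gamma$ and $x\cdot g=x\cdot g'$ imply $|x\cdot\beta-x\cdot\beta'|\le2\delta/3$. This contradicts \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $k$ from Proposition~\ref{prop:proj}, and let $P$ be the true law. Symmetrization and contraction, applied to the sine and cosine, together with the covariance bound above, give for $m\ge d$
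\[
E\sup_{z^\top\Sigma z\le4}\big\{|(Q_m-P)e^{iz\cdot W}|+|(Q_m-P)(z\cdot W)^2|\big\}\le C\sqrt{d/m}.
\]
So for $m\ge C_\delta d$ the supremum is at most $1/(8k)$ with probability at least $1-\delta/2$. Work on this event.

Members of the sequence close enough to $P$ satisfy the requirement of Step 1, so $P_0$ exists. We have $\Sigma\preceq2\widehat\Sigma\preceq(5/2)\Sigma_0$, so $\mathbb B\subset\{z^\top\Sigma z\le4\}$ and $\Delta(P_0,P)\le3/(8k)$.

The subspace $L$ depends only on the unlabeled sample and has dimension at most $k$. Conditionally on that sample, symmetrization and contraction give $E\Delta_L(P,P_n)\le C\sqrt{k/n}$. For $n\ge C_\delta$, this distance is at most $1/(4k)$ with probability at least $1-\delta/2$. Then members close enough to $P$ satisfy the requirements of Step 2, so $\widehat P$ exists, and $\Delta_L(P,\widehat P)\le3/(4k)$. Proposition~\ref{prop:proj} applies to the pair $(P,\widehat P)$.
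\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Because of the truncation, we may assume that $n$ is large and that the claimed bound is smaller than any given constant.

(i) Discard $S_2$. Then $\beta_1=E(\widetilde XY)$, with $\widetilde X$ computed from $(X,S_1)$ alone, and $E\widetilde X^2$ can only decrease. Estimate this moment as in Step 2, truncate, and apply the first bound of Lemma~\ref{lem:moments}.

(ii) By \eqref{eq:tilt}, Lemma~\ref{lem:compact}(b) and Lemma~\ref{lem:moments}, the selected $t$ has $|D_t(Y)|\ge\rho^2c_0/2$. Also $1-\kappa\ge\rho^2$ and $|M_Y(it)|\ge1/2$. So \eqref{eq:id} is a locally Lipschitz function of the estimated moments, with a uniform constant. The claim follows from Lemma~\ref{lem:moments}, because $\sqrt d/n\le n^{-1/2}(1+d/n)$.

(iii) Version B uses no moment with two factors $R$. All its moments therefore have error $O(e_n)$, where $e_n=n^{-1/2}+\sqrt d/n$, uniformly on the circles in $\mathcal C$. Every circle with $|\widehat M_Y|\ge c_0$ has $|M_Y|\ge c_0/2$, so $\widehat J=J+O(e_n)$ on it. By \eqref{eq:contour}, $J$ is a nonnegative integer multiple of $1-\kappa\ge\rho^2$. The circle of Lemma~\ref{lem:compact}(c) passes the threshold and has $J=1-\kappa$. Thus Step 4 estimates $1-\kappa$ with error $O(e_n)$, and we conclude as in (ii).
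\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each construction we compare one law with a mixture of laws sharing another value of $\beta_1$. If the total variation distance between the two data distributions is at most $1/2$, every estimator errs by half the gap with probability at least $1/4$ under one of the laws.

For the term $n^{-1/2}$, let $X$, $S$ and $G$ be independent standard Gaussian, and let $Y=\beta_1X+B+G$ with $\beta_1\in\{0,c/\sqrt n\}$. The Kullback--Leibler divergence is at most $c^2/2$. This term dominates when $d\le C_1n$, so assume $d>C_1n$ for a large absolute constant $C_1$.

\medskip\noindent\textbf{Step 1. A family of models.}
Let $t=c_1/\sqrt{\log N}$ with $c_1$ small, and take $B,U,\xi$ from Lemma~\ref{lem:hide}. Let $\alpha=(1,\dots,1)^\top/\sqrt d$. For $u,b\in\mathbb R^d$ with disjoint supports, $|u|\le1/2$ and $|b|^2\le1/2$, put $\nu^2=1-|b|^2$. Independently draw $X,G\sim\cN(0,1)$ and $Z\sim\cN\{0,I-(1+t^2\nu^2)uu^\top\}$, and set
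\[
\eps=B+\nu G,\qquad T=u(\xi+t\nu G)+Z,\qquad S=\alpha X+T,\qquad Y=b\cdot T+\eps .
\]
Declare the support of $b$ to be pre-outcome. Since $T=tu\,\eps+(uU+Z)$, and the covariance of $Z$ is block diagonal for this split, Assumption~\ref{ass:ind} holds with $\gamma_3$ the post-outcome part of $tu$, and with
\[
\beta_1=-\alpha\cdot b .
\]
All variables are linear in independent components with absolute sub-Gaussian constants. We have $EY^2=2$, $E\widetilde X^2\le3$ and $\omega\ge1/2$ for small $c_1$. Finally, $M_\eps(s)=e^{\nu^2s^2/2}\cosh s$, with $\nu^2\in[1/2,1]$, has a simple zero at $i\pi/2$. So these laws belong to $\cP_d^\circ$ for suitable $K_0,\rho_0$.

\medskip\noindent\textbf{Step 2. Reduction to a Gaussian experiment.}
Write $Y=B+H$ with $H=b\cdot Z+\nu G$. Given $\xi$, the sign $B$ is independent of $(X,T,H)$, and its conditional law does not involve $(u,b)$. Replace the law of $\xi$ by $\cN(0,1)$, keeping this conditional law. For small $c_1$, the distribution of the whole data set changes by at most $CNe^{-1/t^2}\le0.1$ in total variation.

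After this replacement, an unlabeled observation $(X,T)$ is standard Gaussian for all $(u,b)$ and carries no information. A labeled observation is a fixed randomization of $(\Lambda,T)$, where $\Lambda=(\xi,H)^\top$. This pair is jointly Gaussian with standard marginals and
\[
E(T\Lambda^\top)=(u,\ b+t\nu^2u).
\]

\noindent\textbf{Step 3. Two priors.}
Let $h=\lceil h_0\max(1,n/\sqrt d)\rceil$, with $h_0$ a large absolute constant. For $C_1$ large we have $h\le d$. By turning at most half of the surrogates into independent Gaussian noise, we may assume that $h$ divides $d$. The null law has $u=\alpha/4$ and $b=0$, so $\beta_1=0$.

For the alternative, let $\tau\in[t/4,t/2]$ solve $\tau=t(1+\tau^2)/4$. Divide the coordinates into blocks of size $h$. Independently in each block, choose an ordered pair of distinct coordinates uniformly. Give $b$ the values $(\tau+1)/\sqrt d$ and $(\tau-1)/\sqrt d$ on this pair, and give $u$ the value $h/\{4(h-2)\sqrt d\}$ on the other coordinates. All remaining entries are zero. For every draw,
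\[
\alpha\cdot u=\tfrac14,\qquad\alpha\cdot b=2\tau/h,\qquad|b|^2=2(1+\tau^2)/h .
\]
Thus $|\beta_1|=2\tau/h\ge c\min(1,\sqrt d/n)/\sqrt{\log N}$.

Let $\Theta=(u,\ b+t\nu^2u)-(\alpha/4,\ t\alpha/4)$ be the change in cross-covariance. The equation for $\tau$ gives $\alpha^\top\Theta=0$, and then $E\Theta=0$ by symmetry. The blocks of $\Theta$ are independent. Its entries are $O(d^{-1/2})$ on the chosen pairs and $O(d^{-1/2}/h)$ elsewhere. In particular $\|\Theta\|^2=O(1/h)$.

\medskip\noindent\textbf{Step 4. The priors are indistinguishable.}
The law of $(\Lambda,\alpha\cdot T)$ is the same under the null and every alternative. Regress $\Lambda$ on $\alpha\cdot T$. The residual has a fixed covariance $V$ with eigenvalues in $[7/8,1]$. After standardization, the residual and the projection of $T$ on $\alpha^\perp$ are independent of $\alpha\cdot T$ and have the law $Q_{\Theta V^{-1/2}}$ of Lemma~\ref{lem:chi}.

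For independent $\Theta,\Theta'$, each entry of $V^{-1/2}\Theta^\top\Theta'V^{-1/2}$ is a sum of $d/h$ independent centered terms of size $O(1/d)$. A term is $O\{1/(hd)\}$ unless the two chosen pairs in its block intersect, which has probability at most $4/h$. The total variance is therefore $O\{1/(h^2d)\}$. By Bernstein's inequality, the moment generating function is at most $\exp\{C\lambda^2/(h^2d)\}$ for $|\lambda|\le d/C$. This range includes $|\lambda|\le32n$ when $C_1$ is large.

Since $n/(h\sqrt d)\le1/h_0$, Lemma~\ref{lem:chi} applies for large $h_0$. Adding the two replacement errors from Step 2, the total variation distance is at most $0.3$. This proves (i).

\medskip\noindent\textbf{Step 5. Proof of (ii).}
Let all surrogates be pre-outcome, and reveal $Y$ for all $N$ subjects. Let $Y=H+B$, where $B$ is independent of the other variables and $(\Lambda,S)\sim Q_\Theta$ with $\Lambda=(X,H)^\top$. Under the null, $\Theta=0$ and $\beta_1=0$. Under the alternative, $\Theta=(w,w)$ with $w$ uniform on $\{\pm1/(3\sqrt d)\}^d$. Then $\cov(X,H\mid S)=-1/9$ and $\operatorname{var}(X\mid S)=8/9$, so $\beta_1=-1/8$. In both cases $\eps$ is $B$ plus an independent Gaussian variable of variance at least $7/8$, and the law belongs to $\cP_d^\circ$. Hoeffding's lemma gives $Ee^{\lambda w\cdot w'}\le e^{\lambda^2/d}$. Lemma~\ref{lem:chi}, with $N$ in place of $n$, applies when $N\le c\sqrt d$.
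\end{proof}

\end{document}
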